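# Best-of-∞ at the Oracle's Cost – Optimal Convergence of Adaptive Majority Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast adaptive majority voting for large language models (LLMs) can approach its infinite-sample limit, best-of-∞. Komiyama, Oba and Oyamada (2025) proved that a Bayes-factor stopping rule converges to this limit when there are finitely many answers and no ties. We strengthen this consistency theorem to a finite-sample oracle inequality. A single stopping rule, given no information about the answer distribution, competes with every label-symmetric sequential policy that knows the sorted answer probabilities. It loses a factor arbitrarily close to one in error and a constant factor in cost, apart from an additive cost that we prove necessary. For smooth problem sets, we also determine the exact constant in the optimal $1/\bar N$ error rate, where $\bar N$ is the average number of samples. The Bayes-factor rule, Beta stopping and PPR-1v1 miss this rate under every tuning, already with two answers.

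## 1 Introduction

LLMs reason more reliably when they are given more computation at test time. A standard way to spend it is to generate $N$ answers and return the most frequent one (Wang et al., 2023). Komiyama et al. (2025) call the limit $N\to\infty$ best-of-∞. They approximate it by sampling until a Bayes factor reaches $B$ or the number of samples reaches $N_{\max}$. Their Theorem 1 states that this rule converges to best-of-∞ as $B,N_{\max}\to\infty$, assuming finite support and a unique most probable answer. They also bound the stopping time, but give no rate for the error.

The quantity plotted in experiments is the accuracy on a problem set against the average number of samples. Existing theory does not identify a rule that optimizes this curve. PPR-1v1 (Jain et al., 2022) is optimal for one fixed problem as its error tends to zero, but it spends an unbounded budget on near-ties. Feng et al. (2026) derive the best allocation across problems in an exponential error model, assuming that each problem's margin is known.

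We show that this knowledge is unnecessary (Section 2). Our rule compares the top two counts at a significance level that loosens as the budget is consumed. Its error guarantee allows infinite support and ties. Without ties, its combined error and cost is optimal up to a constant at every distribution and every budget.

We then turn to problem sets (Section 3). We obtain a guarantee for arbitrary problem sets, the optimal rates under a margin condition, and the exact optimal constant in the smooth case.

Finally, we prove that the improvement over existing rules is strict (Section 4). Table 1 gives the comparison. Appendix A reviews earlier work and identifies the ideas we borrow.

**Table 1.** Average number of samples needed for average error $\varepsilon$, when each problem has two answers and a uniformly distributed gap.

| Method | Samples |
|---|---|
| Fixed-confidence rules without a cap | $\infty$ |
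| Fixed best-of-$N$ | $\Theta(\varepsilon^{-2})$ |
| Bayes-factor rule, best $B$ and $N_{\max}$ | $\Theta(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ |
| Beta stopping or PPR-1v1, best threshold and cap | $\Omega(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ |
| **Algorithm 1** | $\Theta(\varepsilon^{-1})$ |
| Oracle that knows every gap | $\Theta(\varepsilon^{-1})$ |

## 2 Best-of-∞ under a sampling budget

For integers $a\ge b\ge0$, let $\pi(a,b)=2\,\mathbb P[\mathrm{Bin}(a+b,\tfrac12)\ge a]$. The *checkpoints* are the distinct values of $\lfloor M/k\rfloor$ for $k=1,\dots,M$. We write $n^-$ for the checkpoint preceding $n$, with $1^-=0$.

> **Algorithm 1: Adaptive voting for a single problem**
>
> **Require:** maximum number of samples $M$, slack $\eta\in(0,1]$.
>
> 1. Generate answers until their number reaches the next checkpoint $n$.
> 2. Let $a\ge b$ be the two largest counts, and set $\lambda_n=\eta(n-n^-)/M$.
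> 3. If $n=M$ or $\pi(a,b)\le\lambda_n$, return the most frequent answer, breaking ties uniformly. Otherwise go to step 1.

Answers are i.i.d. from a distribution $p$ on a finite or countable set $\mathcal A$ with $|\mathcal A|\ge2$. For an ensemble that selects LLMs with fixed weights, $p$ is the mixture distribution. We index answers so that $p_1\ge p_2\ge\cdots$, and let $S$ be the set of maximizers of $p$. Best-of-∞ returns a uniform element of $S$.

A *policy* $A$ observes the answers, stops at a finite, possibly randomized, stopping time $\tau\ge1$, and returns $\hat a$. All policies are *neutral*: relabeling the observed answers relabels $\hat a$ and leaves $\tau$ unchanged, in joint conditional law. Define
$$\mathrm{err}_A(p)=\mathbb P[\hat a\notin S],\qquad \mathrm{cost}_A(p)=\mathbb E[\tau].$$
By neutrality, $\mathrm{err}_A(p)$ is the total variation distance between the outputs of $A$ and best-of-∞. It therefore bounds their difference in accuracy for any gold answer.

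The *risk* of $A$ and the *oracle risk* are
$$R_A(p)=\mathrm{cost}_A(p)+M\,\mathrm{err}_A(p),\qquad T_M(p)=\inf_A R_A(p).$$
The infimum is taken separately for each $p$. Thus the oracle knows all the probabilities, and lacks only their assignment to labels.

Let $\Delta=p_1-\max_{j\notin S}p_j$, where an empty maximum is zero. Define
$$D=\frac{\Delta^2}{p_1},\qquad J_j=(p_1-p_j)\log\frac{p_1}{p_j},\qquad \Phi(t)=\sum_{j\notin S,\ p_j>0}e^{-tJ_j}.$$
The quantity $H=\inf\{t\ge0:\Phi(t)\le1\}$ measures the cost of having many rival answers. It is zero for two answers, and it never exceeds $(3+\log(1/p_1))/D$ (Lemma 3). Finally, let
$$U_M(p)=\min\Big\{M,\ H+\frac{\log(e+MD)}{D}\Big\},\qquad \ell_M(p)=\min\Big\{M,\ \frac{\log(e+Mp_1)}{p_1}\Big\}.$$
Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are universal.

**Theorem 1** (Oracle inequality). *Let $A$ be Algorithm 1.*

*(a) For every $p$, including those with infinite support or ties,*
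$$\mathrm{err}_A(p)\le\frac{1+\eta}{M}\,\min\Big\{T_M(p),\ 16H+\frac{64}{D}\Big\}.$$

*(b) If $p_1>p_2$, then*
$$\mathrm{cost}_A(p)\le C\log(e/\eta)\,U_M(p)\qquad\text{and}\qquad U_M(p)\asymp T_M(p)+\ell_M(p).$$
*If also $p_2\ge p_1/2$, then $U_M(p)\asymp T_M(p)$.*

*(c) For fixed $\eta$ and fixed $p$ with $p_1>p_2$,*
$$\lim_{M\to\infty}\frac{\mathrm{cost}_A(p)}{\log M}=\frac1{I(p)},\qquad I(p)=p_1\log\frac{2p_1}{p_1+p_2}+p_2\log\frac{2p_2}{p_1+p_2}.$$

Part (a) gives consistency, with a rate, without either assumption of Komiyama et al. Part (c) shows that the rule also retains the optimal fixed-problem constant of Jain et al. (2022).

The next theorem shows that the extra term $\ell_M$ must be paid by any policy with the error guarantee in (a). Both theorems are proved in Appendix B.

**Theorem 2** (Matching lower bound). *For each $K\ge1$ there is $c_K>0$ with the following property. If a policy $A$ satisfies $\mathrm{err}_A(q)\le KT_M(q)/M$ for all $q$, then $R_A(p)\ge c_KU_M(p)$ for every $p$ with $p_1>p_2$.*

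### 2.1 Comparison through best-of-$n$

We compare Algorithm 1 with the oracle through $v_n$, the error of best-of-$n$ with uniform tie-breaking. Let $N_j$ be the count of answer $j$ after $n$ samples. The first lemma is the multinomial case of Hung and Fithian (2019, Theorem 1). We include a direct proof that covers countable support and ties.

**Lemma 1** (Winner versus runner-up). *For every $\lambda>0$, the probability that best-of-$n$ errs and $\pi(a,b)\le\lambda$ is at most $\lambda v_n$.*

*Proof.* Assume $\lambda<1$, so that $\pi(a,b)\le\lambda$ forces $a>b$. Fix $j\notin S$ and condition on all counts except $N_1$ and $N_j$. Let $u$ be the largest of those counts (zero if there are none), and let $s=N_1+N_j$. Then $Y=N_j$ is $\mathrm{Bin}(s,r)$ with $r\le1/2$.

Let $y_0$ be the least value of $Y$ for which $j$ is the strict leader and $\pi\le\lambda$. If there is none, this conditioning contributes nothing. Put $s'=\max(s,2u+1)$ and $b_0=\max(u,s-y_0)$. Then $y_0>s'/2$ and $s'\le y_0+b_0$.

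Let $w(y)$ equal $1$, $\frac12$ or $0$ according as $y$ is above, at or below $s'/2$. Best-of-$n$ returns $j$ with conditional probability at least $\mathbb E w(Y)$.

Take $Y'\sim\mathrm{Bin}(s',\frac12)$, so that $\mathbb Ew(Y')=\frac12$. The ratio $L(y)=\mathbb P[Y=y]/\mathbb P[Y'=y]$ is nonincreasing, because $s\le s'$ and $r\le\frac12$. Hence
$$\mathbb P[Y\ge y_0]\le L(y_0)\,\mathbb P[Y'\ge y_0],\qquad \mathbb E[w(Y);Y<y_0]\ge L(y_0)\,\mathbb E[w(Y');Y'<y_0].$$
Since $w(y)=1$ for $y\ge y_0$, it follows that
$$\frac{\mathbb P[Y\ge y_0]}{\mathbb Ew(Y)}\le\frac{\mathbb P[Y'\ge y_0]}{\mathbb Ew(Y')}\le\pi(y_0,b_0)\le\lambda.$$
Multiply by $\mathbb Ew(Y)$, remove the conditioning, and sum over $j\notin S$. ∎

The second lemma applies the classical symmetrization argument for selection rules (Bahadur and Goodman, 1952; Eaton, 1967).

**Lemma 2** (Optimality of best-of-$n$). *Every policy $A$ satisfies $v_n\le\mathrm{err}_A(p)+\mathbb P[\tau>n]$.*

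*Proof.* Fix a finite set $F\supseteq S$. Let $q$ be obtained from $p$ by a uniformly random permutation of $F$. For $x\in\mathcal A^n$, put
$$W(j,x)=\mathbb E_q\big[\mathbf 1\{j\text{ maximizes }q\}\,q^{\otimes n}(x)\big].$$
Neutrality gives $\mathbb P[\tau\le n,\hat a\in S]\le\sum_x\max_{j\in F}W(j,x)$.

Suppose $i,j\in F$ and $N_i\ge N_j$. If $j$ maximizes $q$ and $i$ does not, exchanging $q_i$ and $q_j$ cannot decrease $q^{\otimes n}(x)$. Thus $W(i,x)\ge W(j,x)$.

The sum above is therefore the success probability of returning the most frequent element of $F$, with uniform tie-breaking. This is at most $1-v_n+n\,p(\mathcal A\setminus F)$. Let $F$ increase to $\mathcal A$. ∎

## 3 Problem sets

A *problem set* is a probability distribution $\Pi$ over answer distributions with $p_1>p_2$. A finite benchmark is a special case. Average cost and average error are taken with respect to $\Pi$.

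### 3.1 Competing with the oracle

Here the competitor may use a different policy for each problem. This includes perfect difficulty predictors. It also includes neutral schemes that share a budget across problems, since the samples of other problems act as internal randomness.

**Corollary 1** (Arbitrary problem sets). *Suppose a competitor has average cost at most $\bar N$ and average error at most $\varepsilon\in(0,1]$. Then Algorithm 1 with $M=\lceil\bar N/(\eta\varepsilon)\rceil$ has average error at most $(1+\eta)^2\varepsilon$ and average cost at most*
$$C\log(e/\eta)\Big(\frac{\bar N}{\eta}+\log(e/\varepsilon)\,\mathbb E_\Pi[1/p_1]\Big).$$

*Proof.* The competitor's risk bounds $T_M$ on each problem, and its average is at most $\bar N+M\varepsilon$. Since $e+Mp_1\le(e/\varepsilon)(1+M\varepsilon p_1)$, we have $\ell_M\le\log(e/\varepsilon)/p_1+M\varepsilon$. Apply Theorem 1, using $\bar N/M\le\eta\varepsilon$ and $M\varepsilon\le2\bar N/\eta$. ∎

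The error guarantee persists for larger $M$. A user can therefore take the largest affordable $M$ without knowing $\bar N$ or $\varepsilon$.

**Corollary 2** (Optimal rates). *Suppose $p_1\ge c_0>0$ on all problems and $\Pi(\Delta\le x)\asymp x^\beta$ for $x\in(0,1]$. As $\bar N\to\infty$, the least average error of a competitor with average cost at most $\bar N$ is*
$$\Theta\big(\bar N^{-\beta/(2-\beta)}\big)\ \text{ if }0<\beta<2,\qquad e^{-\Theta(\sqrt{\bar N})}\ \text{ if }\beta=2,\qquad e^{-\Theta(\bar N)}\ \text{ if }\beta>2.$$
*Algorithm 1 with $\eta=1$ attains these rates. The constants may depend on $\Pi$.*

*Proof.* Here $D\asymp\Delta^2$ and $H=O(1/D)$. The numbers $4^k\log(e+M4^{-k})$ grow geometrically in $k\ge0$. Hence $U_M$ is comparable to their sum over $4^k\le\min(M,\Delta^{-2})$, and
$$\mathbb E_\Pi U_M\asymp\Gamma(M):=\sum_{k\ge0:\,4^k\le M}2^{(2-\beta)k}\log(e+M4^{-k}).$$
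In the three cases, $\Gamma(M)$ has order $M^{1-\beta/2}$, $\log^2M$ and $\log M$.

Restricting the expectation to $\Delta\le c_0/2$ preserves its order, and on this event $T_M\asymp U_M$. So a competitor with error $\varepsilon$ satisfies $\bar N+M\varepsilon\ge c\Gamma(M)$. The least $M$ with $c\Gamma(M)\ge2\bar N$ gives $\varepsilon\ge\bar N/M$.

Conversely, Algorithm 1 has average cost at most $C\Gamma(M)$ and average error at most $C\Gamma(M)/M$. Take the largest $M$ with $C\Gamma(M)\le\bar N$. ∎

### 3.2 The exact constant

We now consider policies that may know $\Pi$ but are the same for all problems. Let $\varepsilon^*(\bar N)$ be the infimum of their average errors at average cost at most $\bar N$. Parametrize the sorted distribution by $(\theta,z)$, where
$$m=p_1+p_2,\qquad \theta=\Delta/\sqrt m,\qquad z=(m,p_3,p_4,\dots).$$
We call $\Pi$ *regular* if the following conditions hold.

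- $\mathbb E_\Pi[1/p_1]<\infty$.
- On $\{p_2\ge p_1/2\}$, the law of $(\theta,z)$ is $f(\theta,z)\,d\theta\,\nu(dz)$, with $f$ bounded and $\int m^{-1}d\nu<\infty$.
- For $\nu$-almost every $z$, we have $p_3<m/2$, and $f(\theta,z)\to f_0(z)$ as $\theta\downarrow0$.
- The density of near-ties, $\rho=\int f_0\,d\nu$, is positive.

**Example 1** (Dirichlet problem sets). A symmetric Dirichlet distribution on $k\ge2$ answers is regular. On $\{p_2\ge p_1/2\}$, both $p_1$ and $p_2$ are at least $1/(2k)$. Their factors in the density are thus bounded and continuous, and the remaining factors define a finite measure $\nu$. The problem set of Table 1 has $\rho=1$.

Consider a rule that observes a Brownian motion with drift $x$, stops at a possibly randomized time $\sigma$, and guesses the sign of $x$. Define
$$r(x)=\mathbb E_x\sigma+\mathbb P_x[\text{wrong sign}],\qquad \kappa_L=\inf_{\text{rules}}\frac12\int_{-L}^Lr(x)\,dx,\qquad \kappa=\sup_{L>0}\kappa_L .$$

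**Theorem 3** (Exact convergence rate). *We have $0<\kappa<\infty$, and every regular $\Pi$ satisfies*
$$\lim_{\bar N\to\infty}\bar N\,\varepsilon^*(\bar N)=\frac{\kappa^2\rho^2}{4}.$$
*Moreover, for each $\xi>0$ there is one sequence of policies, independent of $\Pi$, with the following property. On every regular $\Pi$, its average cost tends to infinity, and the product of its average cost and average error has limit superior at most $(1+\xi)\kappa^2\rho^2/4$.*

These policies run Algorithm 1 and then imitate a near-optimal Brownian rule. The proof is in Appendix C.

## 4 Comparison with fixed thresholds

Let $N_{(1)}\ge\dots\ge N_{(s)}$ be the nonzero counts. The *Bayes-factor rule* of Komiyama et al. (2025) stops when $n=N_{\max}$ or $sP/(1-P)\ge B$, where $B\ge1$ and
$$P=\mathbb P\big[X_1\ge\max_{i\ne1}X_i\big],\qquad X\sim\mathrm{Dirichlet}(N_{(1)}+\gamma,\dots,N_{(s)}+\gamma,\alpha).$$
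Here $\alpha>0$ is fixed. Their definition uses $\gamma=0$ and their experiments use $\gamma=1$. We allow both, and break ties uniformly.

With two answers, Beta stopping (Aggarwal et al., 2023) and PPR-1v1 stop when, respectively,
$$\mathbb P[\mathrm{Bin}(n+1,\tfrac12)\ge a+1]\le\frac1B,\qquad (n+1)\binom na2^{-n}\le\frac1B.$$
We allow them a cap $N_{\max}$ as well.

**Theorem 4** (Rate of the Bayes-factor rule).

*(a) There is $c_\alpha>0$ such that, for every $p$, the Bayes-factor rule has error at most $C_{p,\alpha}\big(B^{-c_\alpha}+e^{-N_{\max}D/32}\big)$, for some finite $C_{p,\alpha}$.*

*(b) Let each problem have two answers, with $\Delta$ uniform on $(0,1)$. Among all $(B,N_{\max})$ with average error at most $\varepsilon$, the least average cost is $\Theta(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$. The lower bound also holds for Beta stopping and PPR-1v1.*

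On the same problem set, Algorithm 1 needs only $O(1/\varepsilon)$ samples, by Corollary 2. The proof of Theorem 4 is in Appendix D.

## 5 Conclusion

We have strengthened the consistency of adaptive majority voting to an optimal trade-off between error and cost. One rule competes with the oracle on every problem set, whereas the fixed-threshold rules of Section 4 lose an unbounded factor. Our results are theoretical, and we have not optimized the constants in Theorem 1(b). The lower bounds concern policies that observe only final answers. They do not cover the use of token probabilities or an adaptive choice of LLM.

## Appendix A Related work

**Mode identification at fixed confidence.** Shah et al. (2020) prove a lower bound of $\log(1/(2.4\delta))/I(p)$ for rules with error at most $\delta$ on every distribution. This gives the first row of Table 1. Jain et al. (2022) attain it as $\delta\to0$, for a known number of answers. Haddenhorst et al. (2021) give a bound independent of that number. Cordero-Encinar and Duncan (2025) and Ota et al. (2026) develop sequential certificates for LLMs. Algorithm 1 is not such a certificate: like the oracle, it gives up on problems that are too close to a tie.

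**Allocation with known difficulty.** Huang et al. (2026) study Bayesian stopping when the sorted probabilities are known or drawn from a known finite list. Such policies are among the competitors in Corollary 1. Feng et al. (2026) obtain the exponent in the case $\beta<2$ of Corollary 2 for an oracle that fixes each sample size in advance, using an exponential model of the error. We attain that exponent for the actual error without an oracle, and show that sequential oracles cannot improve it.

**Sequential testing with a sampling cost.** Boundaries of order $\log(M/n)$ are due to Lai (1988). Building on Chernoff (1961) and Bather (1962), he also derived the Brownian limit of the Bayes risk for one-parameter exponential families. The two-answer case of Theorem 3 is essentially his result. What we add there is the extension to unknown, possibly infinite, answer sets.

Harding and Kandasamy (2025) study error plus sampling cost in bandits and match an oracle up to logarithmic factors. They conjecture that at least an iterated logarithm must remain. Theorem 1 shows that no such factor arises in voting when $p_2\ge p_1/2$.

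**Rank verification.** Comparing the winner with the runner-up without a multiplicity correction goes back to Gutmann and Maymin (1987) and Hung and Fithian (2019). We use the conditional form of their guarantee. The factor $v_n$ in Lemma 1 lets us charge each early error to the oracle's risk.

## Appendix B Proofs of Theorems 1 and 2

For the two largest counts $a\ge b$ at time $n$, write $Z_n=(a-b)^2/(a+b)$. Hoeffding's inequality gives $\pi(a,b)\le2e^{-Z_n/2}$.

**Lemma 3** (Concentration). *We have $H\le(3+\log(1/p_1))/D$. For $n\ge16H$, we have $v_n\le2e^{-nD/32}$. If also $p_1>p_2$, then $\mathbb P[Z_n<nD/32]\le2e^{-nD/32}$.*

*Proof.* Since $J_j\ge(p_1-p_j)^2/p_1\ge D$, we have $\Phi(t+u)\le\Phi(t)e^{-uD}$ for $u\ge0$.

Also $e^{-2J_j/p_1}\le2p_j/p_1$. Indeed, the left side is at most $p_j/p_1$ when $p_j\le p_1/2$, and at most $1$ otherwise. Thus $\Phi(2/p_1)\le2/p_1$, and $H\le2/p_1+\log(2/p_1)/D$. As $D\le p_1$, the first claim follows. Monotone convergence gives $\Phi(H)\le1$.

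For $j\notin S$ with $p_j>0$, Chernoff's bound and concavity of the logarithm give
$$\mathbb P\Big[N_j\ge n\frac{p_1+p_j}2\Big]\le\exp\Big(-n\int_{p_j}^{(p_1+p_j)/2}\log\frac x{p_j}\,dx\Big)\le e^{-nJ_j/8}.$$
For $n\ge16H$, these probabilities sum to at most $\Phi(n/8)\le e^{-nD/16}$. The lower-tail Chernoff bound gives $\mathbb P[N_1\le n(p_1-\Delta/4)]\le e^{-nD/32}$.

Outside these events, $N_1\ge n(p_1-\Delta/4)$ and $N_j\le n(p_1-\Delta/2)$ for all $j\notin S$, so best-of-$n$ is correct. The statistic $Z_n$ increases in $a$ and decreases in $b$. If $S=\{1\}$, it is therefore at least $(n\Delta/4)^2/(2np_1)=nD/32$. ∎

We next use the standard change of measure (see Kaufmann et al., 2016). For an event $E$ determined by a run of $A$, Wald's identity and data processing give
$$\mathrm{cost}_A(p)\,\mathrm{KL}(p\|q)\ge\mathbb P_p[E]\log\frac1{\mathbb P_q[E]}-\log2.$$
In particular,
$$\mathbb P_p[E]\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_q[E]\ge\tfrac14e^{-2\,\mathrm{cost}_A(p)\,\mathrm{KL}(p\|q)}.\tag{1}$$

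**Lemma 4** (Oracle lower bound). *If $p_1>p_2$ and $\mathrm{err}_A(p)\le\frac12$, then $\Phi(2\,\mathrm{cost}_A(p))\le4\,\mathrm{err}_A(p)$.*

*Proof.* Let $p'$ be $p$ with answers $1$ and $j$ exchanged, so that $\mathrm{KL}(p'\|p)=J_j$. Under $p'$, the policy has the same cost and returns $j$ with probability at least $\frac12$. By (1), $\mathbb P_p[\hat a=j]\ge\frac14e^{-2\,\mathrm{cost}_A(p)J_j}$. Sum over $j$. ∎

### B.1 Proof of Theorem 1

**Error.** Suppose $v_n\le g(n)$ for a nonincreasing function $g$ on $[0,\infty)$. By Lemma 1, the probability of a wrong stop before time $M$ is at most
$$\sum_{\text{checkpoints }n}\lambda_nv_n\le\frac\eta M\sum_{\text{checkpoints }n}(n-n^-)g(n)\le\frac\eta M\int_0^Mg(t)\,dt.\tag{2}$$
The probability of a wrong stop at time $M$ is at most $v_M\le M^{-1}\int_0^Mg$.

For any policy $A'$, Lemma 2 permits $g(t)=\mathrm{err}_{A'}(p)+\mathbb P[\tau_{A'}>t]$, for which $\int_0^Mg\le R_{A'}(p)$. Lemma 3 permits $g(t)=1$ for $t<16H$ and $g(t)=\min(1,2e^{-tD/32})$ afterwards, for which $\int_0^Mg\le16H+64/D$. This proves (a).

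**Cost.** Write a checkpoint as $n=\lfloor M/k\rfloor$ with $k$ maximal, so that $n^-=\lfloor M/(k+1)\rfloor$. Then
$$n-n^-\ge\max\Big\{1,\frac M{k(k+1)}-1\Big\}\ge\frac M{4k^2}\ge\frac{n^2}{4M}.$$
Also $n\le2M/(k+1)<2n^-+2$, so $n\le3n^-$ unless $n=1$. Hence $[t/3,t]$ contains a checkpoint for every $t\in[1,M]$.

Let $n_0=128D^{-1}\log(e+3MD/\sqrt\eta)$, which exceeds $1/D$. At a checkpoint $n\ge n_0$, the event $Z_n\ge nD/32$ forces a stop, because
$$\pi(a,b)\le2e^{-nD/64}\le\frac{2\eta}{9M^2D^2}\le\frac{\eta n^2}{4M^2}\le\lambda_n.$$
Lemma 3 now gives
$$\mathbb P[\tau>t]\le2e^{-tD/96}\qquad\text{for all }t\ge3n_0+48H.\tag{3}$$
Integrating, and using $\tau\le M$, yields $\mathrm{cost}_A(p)\le C\log(e/\eta)U_M$.

**The bound $T_M+\ell_M\le CU_M$.** Best-of-one shows that $T_M\le2M$. For $n=\lceil16H+32D^{-1}\log(e+MD)\rceil$, Lemma 3 shows that best-of-$n$ has risk at most $n+2/D$. Hence $T_M\le CU_M$. Also $\ell_M\le U_M$, because $D\le p_1$ and $x\mapsto\log(e+Mx)/x$ is decreasing.

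**The reverse bound.** Let $A'$ be any policy with finite risk $R$ at $p$. If its error is at least $\frac18$, then $U_M\le M\le8R$. Otherwise Lemma 4 gives
$$\Phi(2R)\le\min\{\tfrac12,\ 4R/M\},\qquad\text{and hence}\qquad H\le2R.\tag{4}$$

If $p_2<p_1/2$, then $p_1/4\le D\le p_1$, so $U_M\le2R+4\ell_M$.

If $p_2\ge p_1/2$, then $J_2\le\Delta^2/p_2\le2D$. With $y=RD$, we get $e^{-4y}\le\Phi(2R)$. By (4), $y\ge(\log2)/4$ and $MD\le4ye^{4y}$. Thus $\log(e+MD)\le Cy$, and $U_M\le CR$. Taking the infimum over $A'$ proves (b).

**The limit.** Every integer $n\le\sqrt M$ is a checkpoint, and $\lambda_n\ge\eta/M$. Chernoff's bound gives
$$\pi(a,b)\le2\exp\Big(-a\log\frac{2a}{a+b}-b\log\frac{2b}{a+b}\Big).$$
Since $(a/n,b/n)\to(p_1,p_2)$ almost surely, we have $\mathbb P[\tau>(1+\xi)\log M/I(p)]\to0$ for every $\xi>0$. By (3), $\tau/\log M$ is uniformly integrable. So the limit superior in (c) is at most $1/I(p)$.

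For the other direction, let $q$ split the mass $p_1+p_2$ almost equally between answers $1$ and $2$, in favor of $2$. By (a), $\mathbb P_p[\hat a=1]\to1$ and $\mathbb P_q[\hat a=1]=O(1/M)$. The change of measure gives $\liminf\mathrm{cost}_A(p)/\log M\ge1/\mathrm{KL}(p\|q)$. As the split becomes equal, $\mathrm{KL}(p\|q)\to I(p)$. ∎

### B.2 Proof of Theorem 2

Write $R=R_A(p)$, $y=p_1R$ and $w=p_1M$. We may assume that $R<\infty$ and $\mathrm{err}_A(p)<\frac18$, so that $H(p)\le2R$ by (4). Since $T_M(p)\le R$, Theorem 1(b) reduces the claim to $\log(e+w)\le C_Ky$.

We first show that $y\ge3/8$. By Wald's identity, answer $1$ or $2$ appears during the run with probability at most $2p_1R$. If neither appears, neutrality makes them equally likely outputs. Thus $\frac78\le\mathbb P[\hat a=1]\le\frac18+2y$.

Now let $q=(p+2p_1\delta_2)/(1+2p_1)$, where $\delta_2$ is the point mass at answer $2$. Its unique mode is $2$, and
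$$\mathrm{KL}(p\|q)\le2p_1,\qquad D(q)\ge p_1/6,\qquad J_j(q)\ge J_j(p)/3\quad(j\ge3).$$
Hence $\Phi_q(3H(p))\le2$, which gives $H(q)\le3H(p)+6/p_1$. By Theorem 1(b), $T_M(q)\le C(y+\log(e+w))/p_1$. Applying (1) to $\{\hat a=1\}$, we obtain
$$\tfrac14e^{-4y}\le\mathrm{err}_A(q)\le CK\,\frac{y+\log(e+w)}w.$$
So either $\log(e+w)\le y$ or $w/\log(e+w)\le8CKe^{4y}$. As $y\ge3/8$, both cases give $\log(e+w)\le C_Ky$. ∎

## Appendix C Proof of Theorem 3

Let $R^*(M)=\inf_A\mathbb E_\Pi R_A$. We show that $R^*(M)\sim\kappa\rho\sqrt M$ and then convert this to a budget constraint.

**Step 1: A dominating function.** Put $G(x)=\min\{1,x^{-2}\log(e+2x^2)\}$, which is integrable on $(0,\infty)$. On $\{p_2\ge p_1/2\}$, substitute $\theta=x/\sqrt M$. Since $\theta^2\le D\le2\theta^2$ and $p_1\ge m/2$, Lemma 3 gives
$$U_M/M\le CG(x)/m.\tag{5}$$

Fix $x>0$ and $z$ with $p_3<m/2$. For any $t>0$, the term $j=2$ of $\Phi(tM)$ is at most $e^{-tx^2}<1$. The other terms sum to at most the value of $\Phi(tM)$ for $(m/2,m/2,p_3,\dots)$, which tends to zero. Hence $H/M\to0$, and
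$$\limsup_{M\to\infty}U_M/M\le G(x).\tag{6}$$

On $\{p_2<p_1/2\}$, we have $U_M\le C\log(eM)/p_1$. This follows from Lemma 3 when $p_1\ge1/M$, and from $U_M\le M$ otherwise. That region therefore contributes $O(\log M)$ to $\mathbb E_\Pi U_M$. By (5), (6) and the reverse Fatou lemma,
$$\limsup_{M\to\infty}M^{-1/2}\,\mathbb E_\Pi U_M\le\rho\int_0^\infty G(x)\,dx.\tag{7}$$

**Step 2: Lower bound.** Fix $L$ and $z$ with $p_3<m/2$, and let $h=(mM)^{-1/2}$. We turn any policy $A$ into a Brownian rule by simulating its samples. With probability $1-m$, draw an answer from the normalized tail $(p_3,p_4,\dots)$. Otherwise, observe the Brownian motion until it moves by $+h$ or $-h$, and produce answer $1$ or $2$, respectively.

By the standard exit formulas, the answers are i.i.d., with probabilities $m(1\pm\tanh(xh))/2$ for answers $1$ and $2$. Each sample uses expected time $mh\tanh(xh)/x\le1/M$. Guess a positive drift exactly when $A$ returns $1$.

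For large $M$ and $0<|x|\le L$, the sorted distribution has parameters $(\theta(x),z)$, where $\theta(x)=\sqrt m\tanh(|x|h)\le L/\sqrt M$. Wald's identity and neutrality give $r(x)\le R_A(\theta(x),z)/M$. On $(0,L]$, we have $\theta'(x)\ge M^{-1/2}\cosh^{-2}(Lh)$. Therefore
$$M^{-1/2}\int R_A(\theta,z)f(\theta,z)\,d\theta\ \ge\ \frac{\kappa_L}{\cosh^2(Lh)}\inf_{0<\theta\le L/\sqrt M}f(\theta,z).$$
The right side tends to $\kappa_Lf_0(z)$. Apply Fatou's lemma along any sequence of policies, and let $L\to\infty$. This gives $\liminf R^*(M)/\sqrt M\ge\kappa\rho$. Theorem 1 and (7) show that $R^*(M)=O(\sqrt M)$, so $\kappa<\infty$.

**Step 3: Construction.** Fix $\zeta\in(0,1)$ and $L\ge1$, and put $\delta=\zeta/L$. Choose a Brownian rule with $\frac12\int_{-L}^Lr\le\kappa+\zeta$. Truncate it at time $1/\zeta$, which multiplies $r$ by at most $1+\zeta$ by Markov's inequality. Then delay its stop to the next multiple of $\delta$. The resulting rule stops by time $2/\zeta$ and satisfies
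$$\frac12\int_{-L}^Lr(x)\,dx\le(1+\zeta)(\kappa+\zeta)+\zeta.\tag{8}$$

The policy $A_M$ has two stages.

1. Run Algorithm 1 with cap $M'=\lceil\zeta M\rceil$ and $\eta=\zeta$. Return its answer if it stops before $M'$ or sees only one distinct answer. Otherwise, let $i,j$ be the two most frequent answers in random order, with uniform tie-breaking. Let $\hat m$ be their combined relative frequency.
2. Draw fresh blocks of $k=\lceil(1+\zeta)\delta M\rceil$ samples. For each block, let $Q$ be the count of $i$ minus the count of $j$. Add independent $\mathcal N(0,\delta\zeta/(1+\zeta))$ noise to $Q/((1+\zeta)\sqrt{\hat mM})$. Use the results as increments over intervals of length $\delta$, joined by independent Brownian bridges. Run the Brownian rule on this path, and return $i$ if it guesses a positive drift and $j$ otherwise.

This policy is neutral and does not depend on $\Pi$.

**Step 4: Its risk.** By (2), a wrong stop before $M'$ has probability at most $\zeta T_{M'}/M'\le T_{M'}/M$. By Theorem 1(b), these errors and the first-stage samples contribute at most $C\log(e/\zeta)U_{M'}$ to the risk. By (7), the average contribution is at most $(C\sqrt\zeta\log(e/\zeta)+o(1))\rho\sqrt M$.

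Let $V_M(p)$ be the rest of the risk. It is incurred only if the first stage reaches $M'$. By Markov's inequality, this has probability at most $C\log(e/\zeta)U_M/M'$. For $M\ge1/\delta$, the second stage uses at most $6M/\zeta$ samples. Hence
$$V_M\le C_\zeta U_M,\qquad\text{with }C_\zeta\text{ independent of }L.\tag{9}$$

Now fix $x>0$ and $z$ with $p_3<m/2$, and take $\theta=x/\sqrt M$. With probability tending to one, $\{i,j\}=\{1,2\}$ after $M'$ samples, and $\hat m\to m$ in probability. For this pair, $Q$ has mean $\pm k\Delta$ and variance $k(m-\Delta^2)$. By the central limit theorem, its scaled version converges in law to $\mathcal N(\pm\delta x,\delta/(1+\zeta))$.

After the Gaussian noise is added, the densities converge pointwise to that of $\mathcal N(\pm\delta x,\delta)$. The number of blocks is bounded. By Scheffé's lemma, the simulated path thus converges in total variation to a Brownian motion with drift $\pm x$, each sign being equally likely. Charging the second stage whether or not it is reached, we get
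$$\limsup_{M\to\infty}\frac{V_M}M\le(1+\zeta)\frac{r(x)+r(-x)}2.\tag{10}$$

Choose $L$ so that $C_\zeta\int_L^\infty G\le\zeta$. Use (8) and (10) for $x\le L$, and (6) and (9) for $x>L$. The domination from (5) and (9) justifies the reverse Fatou lemma, and the region $\{p_2<p_1/2\}$ again contributes $O(\log M)$. Altogether,
$$\limsup_{M\to\infty}M^{-1/2}\,\mathbb E_\Pi R_{A_M}\le\big(\kappa+C\sqrt\zeta\log(e/\zeta)\big)\rho.\tag{11}$$
Thus $R^*(M)/\sqrt M\to\kappa\rho$.

On the event $\{p_2\ge p_1/2,\ \theta\le M^{-1/2}\}$, Theorem 1(b) gives $T_M\ge cM$. This event has probability $(\rho+o(1))/\sqrt M$, so $\kappa>0$.

**Step 5: The budget constraint.** For every $M$, we have $\bar N+M\varepsilon^*(\bar N)\ge R^*(M)$. Taking $M=\lceil(2\bar N/(\kappa\rho))^2\rceil$ gives
$$\liminf_{\bar N\to\infty}\bar N\varepsilon^*(\bar N)\ge\kappa^2\rho^2/4.\tag{12}$$

Let $\bar N_M$ and $\varepsilon_M$ be the average cost and error of $A_M$. Since $\varepsilon_M\to0$, (12) and monotonicity of $\varepsilon^*$ force $\bar N_M\to\infty$.

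Fix $\omega\in(0,1)$. By (11), we can choose $\zeta$, independently of $\Pi$, so that $\bar N_M/\sqrt M$ and $\sqrt M\varepsilon_M$ eventually sum to at most $(1+\omega)\kappa\rho$. Their product is then at most $(1+\omega)^2\kappa^2\rho^2/4$, which proves the last assertion of the theorem.

By (12), their product is also at least $\kappa^2\rho^2/4-o(1)$. So each is eventually at most $u=(1+C\sqrt\omega)\kappa\rho/2$. Given $\bar N$, use $A_M$ with $M=\lfloor(\bar N/u)^2\rfloor$. This yields $\limsup\bar N\varepsilon^*(\bar N)\le u^2$. Let $\omega\to0$. ∎

## Appendix D Proof of Theorem 4

Constants in this appendix may depend on $\alpha$. We use the standard binomial bounds
$$ce^{-Ct^2/k}\le\mathbb P[\mathrm{Bin}(k,\tfrac12)\ge k/2+t]\le e^{-2t^2/k}\qquad(0\le t\le k/2).\tag{13}$$

Represent the Dirichlet vector by independent Gamma variables. When $b\ge1$, the runner-up's coordinate exceeds the leader's with probability $\mathbb P[\mathrm{Bin}(a+b+2\gamma-1,\frac12)\ge a+\gamma]$. This also bounds the corresponding probability for each other observed answer.

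The last coordinate exceeds the leader's with probability $\mathbb P[\mathrm{Beta}(a+\gamma,\alpha)<\frac12]\asymp a^{\alpha-1}2^{-a}$. We have $Z_n\le a$, with equality when $b=0$. Hence (13) and a union bound give a constant $K\ge e$ with
$$K^{-1}e^{-KZ_n}\le1-P\le Ks\,e^{-Z_n/K}.\tag{14}$$

**Part (a).** A stop at time $n<N_{\max}$ requires $1-P\le n/B$. By (14), it then requires $\pi(a,b)\le2(Kn/B)^{c_\alpha}$, where $c_\alpha=1/(2K)$. Lemma 1 bounds the error by
$$v_{N_{\max}}+2\sum_{n<N_{\max}}(Kn/B)^{c_\alpha}v_n.\tag{15}$$
Lemma 3 gives $v_n\le C_pe^{-nD/32}$ for all $n$, which proves (a).

**Part (b), upper bound.** Here $H=0$ and $D\ge\Delta^2$. By Lemma 3, the average of $v_{N_{\max}}$ is $O(N_{\max}^{-1/2})$. Take $N_{\max}=\lceil C\varepsilon^{-2}\rceil$, and let $B$ be a sufficiently large fixed power of $N_{\max}$. Then (15) has average at most $\varepsilon$.

By (14), the rule stops once $Z_n\ge C\log B$. Lemma 3 therefore bounds its cost by $\min\{N_{\max},C\Delta^{-2}\log B\}$. The average of this bound is $O(\sqrt{N_{\max}\log B})$, as required.

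**Part (b), lower bound.** After enlarging $K$, all three rules have the following properties.

1. Stopping before the cap requires $Z_n\ge K^{-1}\log(B/K)$.
2. If the first $k=\lceil K\log(KB)\rceil$ answers agree, the rule stops by time $k$.

For the Bayes-factor rule, both follow from (14) and $s\le2$. For the other two rules, the first follows from (13), since the PPR statistic is at least $\mathbb P[\mathrm{Bin}(n,\frac12)\ge a]$. The second follows by setting $a=n$.

Suppose the average error is at most $\varepsilon$, with $\varepsilon$ small. An initial run of $k$ minority answers causes an error, so
$$\varepsilon\ge\int_0^1\Big(\frac{1-\Delta}2\Big)^kd\Delta\ge4^{-k}.$$
Hence $\log B\ge c\log(1/\varepsilon)$. Stopping before the cap thus requires $Z_n\ge\Lambda:=c'\log(1/\varepsilon)$ for a constant $c'>0$.

If $\Delta\le1/(3\sqrt{N_{\max}})$, then $J_2\le3\Delta^2$, and Lemma 4 gives an error of at least $\frac14e^{-2/3}>\frac18$. Thus $\varepsilon\ge1/(24\sqrt{N_{\max}})$, so $N_{\max}\ge n_*:=\lfloor(24\varepsilon)^{-2}\rfloor$.

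Now consider $\Delta\le\frac12\sqrt{\Lambda/n_*}$. A stop at $n<n_*$ requires $|N_1-N_2-n\Delta|\ge\frac12\sqrt{\Lambda n}$. Apply Hoeffding's maximal inequality on each dyadic block of times. This gives
$$\mathbb P[\tau<n_*]\le2(1+\log_2n_*)\,e^{-\Lambda/16}\le\tfrac12$$
for small $\varepsilon$. The average cost is therefore at least
$$\frac12\sqrt{\frac\Lambda{n_*}}\cdot\frac{n_*}2=\Omega\Big(\frac{\sqrt{\log(1/\varepsilon)}}\varepsilon\Big).\qquad∎$$
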